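\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fopt}{f^{\star}}
\newcommand{\slb}{\sigma_{\mathrm{lb}}}
\newcommand{\Pavg}{\bar\sigma_p^2}
\newcommand{\Jb}{\bar J}

\title{A Short Convergence Proof for Power-Constrained\\
Policy Gradient Methods for LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the policy gradients of a Linear Quadratic Regulator (LQR) reach the learner through a noisy analog channel, and that the transmitter has a fixed energy budget. Verma, Mitra, Ye, and Gupta showed that a constant-then-geometric power schedule keeps all iterates in a sublevel set of the cost, and they bounded the expected error of the last iterate. We give a shorter proof. One descent inequality yields both conclusions: discarding a negative square gives the first, and averaging the same square gives the second. The schedule is substituted at the end, and its optimality for the bound is checked with a tangent line. The argument weakens the conditions on the step-size and the minimum power, and it halves the noise term.
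\end{abstract}

\section{Introduction}

Policy gradient methods solve the Linear Quadratic Regulator (LQR) problem although its cost is not convex \cite{fazel}. The reason is that, on each sublevel set, the cost is smooth and satisfies the Polyak--{\L}ojasiewicz (PL) inequality \cite{polyak}. When the gradients pass through a channel, an analysis must therefore show both that the iterates stay in such a set and that they make progress there. This has been done for rate-limited channels \cite{ye} and for noisy uplinks that lose packets \cite{rostami}. Our subject is the analog channel with an average power constraint, treated by Verma, Mitra, Ye, and Gupta \cite{preprint,journal}.

Their main result is Theorem~5 in both versions of their paper. It concerns a schedule that holds the power at a floor and then raises it geometrically. The proof in \cite{preprint} has three parts. One estimate of a gradient step gives a recursion for the expected error. A second estimate, with a further use of Young's inequality and a different contraction factor, controls each sample path. Finally, the schedule and the bound are extracted from the Karush--Kuhn--Tucker (KKT) conditions of a convex program.

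We use one estimate for both purposes. If $z_t$ is the optimality gap, $h_t$ the gradient, and $e_t$ the decoding error, it reads
\[
z_{t+1}\le(1-\mu\eta)z_t
+\tfrac{\eta}{2}\big(\|e_t\|^2-(1-L\eta)\|h_t+e_t\|^2\big).
\]
On every path the bracket is at most $\|e_t\|^2$, which confines the iterates. Its mean is at most $L\eta\,\E\|e_t\|^2$, which gives the error bound for every schedule above the floor. No convex program has to be solved.

Two lines of earlier work supply the ingredients. The first is the analysis of inexact gradient steps. The form of the descent lemma used above is that of Li, Bao, Zhang, and Richt\'arik \cite[Lemma~2]{page}, who applied it to variance reduction. Cassel and Koren \cite[Sec.~4.1]{cassel} confined the iterates by induction under bounded errors and local assumptions, without using cancellation in the noise. The mean recursion under global assumptions is standard; see \cite[App.~C]{karimi}. The second line divides a budget among iterations so as to minimize a PL error bound, in over-the-air learning \cite{cao} and in private optimization \cite{hong}. Our optimality check is the usual first-order test for a convex objective \cite[Sec.~4.2.3]{boyd}. We claim none of these tools as new, and we derive each one where it is needed. The algorithm and the schedule are those of \cite{preprint}.

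\textbf{Outline and Contributions:}
Section~\ref{sec:form} describes the control problem and the channel. Section~\ref{sec:opt} states the global result, Theorem~\ref{thm:global}, and the main local result, Theorem~\ref{thm:local}. Section~\ref{sec:lqr} deduces Theorem~\ref{thm:lqr} for LQR. These three statements contain Theorems~4--6 of \cite{journal}, with better constants. They also cover the lower power floor of \cite{preprint}. The local bound printed in \cite{preprint} omits a square, which \cite{journal} restores. We prove the bound with the square, since it is false without it (Remark~\ref{rem:square}).

Appendices~\ref{app:alloc} and~\ref{app:main} are the entire proof of Theorems~\ref{thm:global} and~\ref{thm:local}. Appendix~\ref{app:lqr} is separate. It verifies the LQR constants that \cite{preprint,journal} take from the literature.

\textbf{Notation:}
Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and trace norms, and $\preceq$ is the semidefinite order. We write $[k]_0=\{0,1,\dots,k\}$.

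\section{Problem Formulation}\label{sec:form}

\textbf{The LQR problem:}
The plant is $\xi_{k+1}=A\xi_k+Bu_k+w_k$, with $\xi_k\in\R^n$, $u_k\in\R^m$, and $(A,B)$ controllable. The disturbances are i.i.d.\ with mean zero and covariance $\Sigma_w\succ0$. A gain $K\in\R^{m\times n}$ is stabilizing if $A+BK$ has spectral radius less than one. For weights $Q,R\succ0$, the policy $u_k=K\xi_k$ then has average cost
\begin{align*}
J(K)&=\tr\big((Q+K^\top RK)\Sigma_K\big),\quad\text{where}\\
\Sigma_K&=\Sigma_w+(A+BK)\Sigma_K(A+BK)^\top .
\end{align*}
We set $J(K)=\infty$ for all other gains. Let $K^\star$ be the optimal gain and $J^\star=J(K^\star)$.

\textbf{Communication constraint:}
In round $t\in[T-1]_0$, a worker sends $\sigma_t\nabla J(K_t)/G$, where $G>0$ is a normalizing constant. The channel adds noise $n_t$. The server multiplies what it receives by $G/\sigma_t$, takes a gradient step of size $\eta$, and returns $K_{t+1}$ without error. The schedule $\{\sigma_t\}$ is fixed in advance, subject to
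\begin{equation}\label{eq:budget}
\textstyle\sum_{t=0}^{T-1}\sigma_t^2\le T\Pavg .
\end{equation}
We regard the noise as a vector.

\begin{assumption}\label{as:noise}
The $n_t$ are independent, with $\E n_t=0$ and $\E\|n_t\|^2=\sigma_N^2$.
\end{assumption}

\begin{assumption}\label{as:bounded}
Almost surely, $\|n_t\|\le\Delta$ for every $t$.
\end{assumption}

\textbf{Problem considered:}
The goal is to keep every $K_t$ stabilizing, to bound $\E[J(K_T)-J^\star]$, and to make this bound as small as \eqref{eq:budget} allows.

\section{Optimization Problem}\label{sec:opt}

\textbf{Optimization setup:}
Let $f:\R^d\to\R\cup\{\infty\}$ have a finite infimum $\fopt$. Applied to $f$ from a fixed point $x_0$, the scheme above becomes
\begin{equation}\label{eq:pagd}
x_{t+1}=x_t-\eta\big(\nabla f(x_t)+e_t\big),\qquad e_t=Gn_t/\sigma_t .
\end{equation}
This is called Power-Allocated Gradient Descent (\texttt{PAGD}) in \cite{preprint}. The following conditions refer to a set $\cX\subseteq\R^d$ and positive constants $L,D,\mu$.

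\begin{assumption}[Smoothness]\label{as:smooth}
If $x\in\cX$ and $\|y-x\|\le D$, then $f$ is finite and differentiable at $y$, and $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$.
\end{assumption}

\begin{assumption}[PL Condition]\label{as:pl}
If $x\in\cX$, then $\|\nabla f(x)\|^2\ge2\mu(f(x)-\fopt)$.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{as:grad}
If $x\in\cX$, then $\|\nabla f(x)\|\le G$.
\end{assumption}

As in \cite{preprint,journal}, we need $\mu\eta\le1$ and $\sigma_t>0$ for the schedule below and the decoder to be defined. We assume this throughout.

\textbf{The allocation:}
Put $\gamma=\sqrt{1-\mu\eta}$ and $a_t=\gamma^{T-1-t}$, so that $a_0\le\dots\le a_{T-1}=1$. Given a floor $\slb^2\le\Pavg$, let
\[
\textstyle S_t=\sum_{k=t}^{T-1}a_k,\qquad W_t=T\Pavg-t\slb^2 .
\]
The switching time $s$ is the least $t\in[T-1]_0$ with
\begin{equation}\label{eq:test}
a_tW_t\ge\slb^2S_t .
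\end{equation}
It exists because, for $t=T-1$, this says $\Pavg\ge\slb^2$. The \emph{Constant-then-Geometric} (\texttt{CtG}) schedule of \cite{preprint} is
\begin{equation}\label{eq:ctg}
\sigma_t^2=\begin{cases}\slb^2,&t<s,\\ c\,a_t,&t\ge s,\end{cases}
\qquad c=\frac{W_s}{S_s}.
\end{equation}
An arbitrary schedule enters the error bound through
\[
\Phi=\sum_{t=0}^{T-1}\frac{a_t^2}{\sigma_t^2}.
\]

\subsection{Global Constraints}

When the conditions hold everywhere, no floor is needed. With $\slb=0$ we have $s=0$, and \texttt{CtG} is purely geometric.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:noise}, \ref{as:smooth}, and~\ref{as:pl} hold with $\cX=\R^d$ and $D=\infty$, and let $0<\eta\le1/L$. For every schedule,
\begin{multline}\label{eq:bound}
\E[f(x_T)-\fopt]\le(1-\mu\eta)^T(f(x_0)-\fopt)\\
+\tfrac12LG^2\eta^2\sigma_N^2\,\Phi .
\end{multline}
Subject to \eqref{eq:budget}, the schedule $\sigma_t^2=T\Pavg a_t/S_0$ minimizes $\Phi$. For this schedule the last term of \eqref{eq:bound} is
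\[
\frac{LG^2\eta^2\sigma_N^2}{2T\Pavg}\Big(\sum_{k=0}^{T-1}\gamma^k\Big)^2
\le\frac{2LG^2\sigma_N^2}{T\mu^2\Pavg}.
\]
\end{theorem}

\subsection{Local Constraints}

When the conditions hold only on a sublevel set, a weak early transmission could throw the iterate out of that set. A floor on the power prevents this.

\begin{theorem}[Main Theorem]\label{thm:local}
Let Assumptions~\ref{as:noise}--\ref{as:grad} hold with $\cX=\{x:f(x)\le v\}$, where $\fopt<v<\infty$. Suppose that $x_0\in\cX$, $0<\eta\le1/L$, $\eta<D/G$, and
\begin{equation}\label{eq:floor}
\slb^2\ge G^2\Delta^2\max\Big\{\frac{\eta^2}{(D-G\eta)^2},\
\frac{1}{2\mu(v-\fopt)}\Big\}.
\end{equation}
Then, for every schedule with all $\sigma_t^2\ge\slb^2$, the iterates $x_0,\dots,x_T$ lie in $\cX$ almost surely and \eqref{eq:bound} holds.

If $\Pavg\ge\slb^2$, then \texttt{CtG} is such a schedule. It minimizes $\Phi$ among those that satisfy \eqref{eq:budget}, and it has
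\begin{equation}\label{eq:value}
\Phi=\frac{\sum_{t=0}^{s-1}\gamma^{2(T-1-t)}}{\slb^2}
+\frac{\big(\sum_{t=s}^{T-1}\gamma^{T-1-t}\big)^2}{T\Pavg-s\slb^2},
\end{equation}
where the first term is absent if $s=0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\textbf{Discussion:}
Theorem~5 of \cite{preprint,journal} assumes $\eta<\min\{D/G,1/(4L)\}$ and $f(x_0)\le v/2$, with $v>0$. Its floor is the right side of \eqref{eq:floor} with the second entry replaced by $2/(\mu v)$ in \cite{preprint} and by $4/(\mu v)$ in \cite{journal}. Since $\fopt\le f(x_0)\le v/2$, our second entry is at most $1/(\mu v)$. Both floors therefore satisfy \eqref{eq:floor}. The bound in \cite{journal} is \eqref{eq:bound} and \eqref{eq:value} without the factor $\frac12$, so Theorem~\ref{thm:local} implies it for either floor.

\begin{remark}\label{rem:square}
In \cite{preprint}, the second numerator of \eqref{eq:value} is printed without its square. To see that the square is necessary, take $f(x)=x^2/2$, $x_0=0$, $v=1/2$, $\mu=L=G=D=1$, and independent uniform signs $n_t$. Let $\eta=0.19$, $T=3$, and $\Pavg=5$. The hypotheses of \cite{preprint} hold, with $\gamma=0.9$, $\slb^2=4$, and $s=0$. Here $x_3=-\eta\sum_ta_t^2n_t/\sigma_t$, so
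\[
\E f(x_3)=\frac{\eta^2}{2c}\,(1+0.9^3+0.9^6)>\frac{\eta^2}{c}.
\]
The bound as printed there equals $\eta^2/c$.
\end{remark}

\section{Solution to the LQR Problem}\label{sec:lqr}

We use the normalization of \cite{preprint}:
\begin{gather*}
\beta_0I\preceq Q\preceq I,\quad \beta_0I\preceq R\preceq I,\quad
\Sigma_w\succeq\sigma_w^2I,\\
\|B\|\le\psi,\quad J^\star\le\Jb/4,
\end{gather*}
where $\beta_0,\sigma_w>0$ and $\psi\ge1$. Let $\cK=\{K:J(K)\le\Jb\}$ and $\zeta=\sqrt{\Jb/(\beta_0\sigma_w^2)}$. Gains are treated as vectors with the Frobenius norm.

\begin{lemma}\label{lem:lqr}
The cost $J$ satisfies Assumptions~\ref{as:smooth}--\ref{as:grad} on $\cK$ with
\begin{align*}
\mu&=2\Jb/\zeta^4, & G&=2\zeta^2\sqrt{(\sigma_w^2+\psi^2\Jb)\Jb},\\
D&=1/(\psi\zeta^3), & L&=112\sqrt n\,\Jb\psi^2\zeta^8/\beta_0 .
\end{align*}
\end{lemma}

These are the constants that \cite{preprint} quotes from \cite{fazel,ye,cassel}. The smoothness radius stated in \cite[Lemma~5]{cassel} is $D/8$, so we include a proof for the full radius in Appendix~\ref{app:lqr}.

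\begin{theorem}\label{thm:lqr}
Take the constants of Lemma~\ref{lem:lqr}, and let Assumptions~\ref{as:noise} and~\ref{as:bounded} hold. Suppose that $K_0\in\cK$, $0<\eta\le1/L$, $\eta<D/G$, and
\[
\Pavg\ge\slb^2\ge G^2\Delta^2
\max\Big\{\frac{\eta^2}{(D-G\eta)^2},\ \frac{2}{3\mu\Jb}\Big\}.
\]
Under \texttt{CtG}, the gains $K_0,\dots,K_T$ almost surely lie in $\cK$ and so are stabilizing. Moreover, with $\Phi$ as in \eqref{eq:value},
\begin{multline*}
\E[J(K_T)-J^\star]\le(1-\mu\eta)^T(J(K_0)-J^\star)\\
+\tfrac12LG^2\eta^2\sigma_N^2\,\Phi .
\end{multline*}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:local} with $f=J$ and $v=\Jb$, noting that $v-\fopt\ge3\Jb/4$.
\end{proof}

\section{Conclusion}

The stability and the accuracy of \texttt{PAGD} follow from the same one-step inequality, read on each path and then in the mean. The resulting bound holds for every schedule above the power floor, and \texttt{CtG} minimizes it. As in the original work, optimality refers to this bound. We do not claim that \texttt{CtG} minimizes the expected error itself.

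\appendices

\section{The Power Allocation}\label{app:alloc}

\begin{lemma}\label{lem:alloc}
Let $\Pavg\ge\slb^2$, and let $p_t=\sigma_t^2$ be given by \eqref{eq:ctg}.

(a) We have $p_t\ge\slb^2$ and $\sum_tp_t=T\Pavg$, and \eqref{eq:value} holds.

(b) No positive powers $q_t\ge\slb^2$ with $\sum_tq_t\le T\Pavg$ give a smaller $\Phi$.
\end{lemma}

The convergence bound uses only part (a).

\begin{proof}
(a) For $t\ge s$ we have $ca_t\ge ca_s\ge\slb^2$ by \eqref{eq:test}. The powers sum to $s\slb^2+cS_s=T\Pavg$. The terms of $\Phi$ with $t\ge s$ sum to $S_s/c=S_s^2/W_s$, which gives \eqref{eq:value}.

(b) If $s\ge1$, then \eqref{eq:test} fails at $s-1$:
\[
a_{s-1}(W_s+\slb^2)<\slb^2(S_s+a_{s-1}).
\]
Hence $ca_t\le ca_{s-1}<\slb^2$ for all $t<s$. Since $1/q$ lies above its tangent at $p_t$,
\[
\frac{a_t^2}{q_t}-\frac{a_t^2}{p_t}
\ge\frac{a_t^2}{p_t^2}(p_t-q_t)\ge\frac{p_t-q_t}{c^2}.
\]
The last step is an equality for $t\ge s$. For $t<s$ it holds because $a_t/p_t\le1/c$ and $p_t\le q_t$. The sum of the right side over $t$ is nonnegative.
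\end{proof}

\section{Proof of Theorems~\ref{thm:global} and~\ref{thm:local}}\label{app:main}

\begin{proof}
We begin with Theorem~\ref{thm:local}. Write $z_t=f(x_t)-\fopt$ and $h_t=\nabla f(x_t)$. By Assumption~\ref{as:bounded} and \eqref{eq:floor}, almost surely
\begin{equation}\label{eq:small}
\eta(G+\|e_t\|)\le D,\qquad\|e_t\|^2\le2\mu(v-\fopt).
\end{equation}
Suppose that $x_t\in\cX$. By Assumption~\ref{as:grad} and \eqref{eq:small}, the step \eqref{eq:pagd} has length at most $D$. Integrating the gradient along it and using Assumption~\ref{as:smooth}, we get
\begin{align}
z_{t+1}&\le z_t-\eta\inp{h_t}{h_t+e_t}+\tfrac{L\eta^2}{2}\|h_t+e_t\|^2\notag\\
&=z_t-\tfrac\eta2\|h_t\|^2+\tfrac\eta2r_t\notag\\
&\le(1-\mu\eta)z_t+\tfrac\eta2r_t,\label{eq:key}
\end{align}
where
\[
r_t=\|e_t\|^2-(1-L\eta)\|h_t+e_t\|^2 .
\]
The second line uses $2\inp{h}{h+e}=\|h\|^2+\|h+e\|^2-\|e\|^2$, and the third uses Assumption~\ref{as:pl}.

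\textbf{On each path:}
Since $L\eta\le1$, we have $r_t\le\|e_t\|^2\le2\mu(v-\fopt)$. As $z_t\le v-\fopt$, inequality \eqref{eq:key} gives $z_{t+1}\le v-\fopt$, that is, $x_{t+1}\in\cX$. By induction, almost surely all iterates lie in $\cX$ and \eqref{eq:key} holds at every step.

\textbf{In the mean:}
The error $e_t$ has mean zero and is independent of $x_t$, so $\E[\|h_t+e_t\|^2\mid x_t]\ge\E\|e_t\|^2$. Hence $\E[r_t\mid x_t]\le L\eta\,\E\|e_t\|^2$, and \eqref{eq:key} gives
\[
\E z_{t+1}\le\gamma^2\,\E z_t+\frac{LG^2\eta^2\sigma_N^2}{2\sigma_t^2}.
\]
Iterating yields \eqref{eq:bound}. Lemma~\ref{lem:alloc} completes the proof of Theorem~\ref{thm:local}.

In Theorem~\ref{thm:global}, inequality \eqref{eq:key} holds at every step because $\cX=\R^d$ and $D=\infty$. The preceding paragraph again yields \eqref{eq:bound}. The remaining claims follow from Lemma~\ref{lem:alloc} with $\slb=0$ and from $S_0\le1/(1-\gamma)\le2/(\mu\eta)$.
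\end{proof}

\section{The LQR Constants}\label{app:lqr}

We prove Lemma~\ref{lem:lqr}. The cost-difference identity and the arguments for $\mu$ and $G$ follow Fazel et al.\ \cite{fazel}.

\begin{proof}
Fix $K\in\cK$. Put $M=A+BK$ and $\Sigma=\Sigma_K$, and define $P$, $H$, and $F$ by
\begin{gather*}
P=Q+K^\top RK+M^\top PM,\\
H=R+B^\top PB,\qquad F=RK+B^\top PM .
\end{gather*}
From $J(K)=\tr(P\Sigma_w)\ge\tr(Q\Sigma)$ we obtain
\[
\tr P\le\Jb/\sigma_w^2=\beta_0\zeta^2,\qquad\tr\Sigma\le\Jb/\beta_0 .
\]
Also $\zeta\ge2$, because $\Jb\ge4J^\star\ge4\beta_0\sigma_w^2$.

Let primes refer to the gain $K'=K+U$. Expanding gives
\begin{align}
Y&:=Q+K'^\top RK'+M'^\top PM'-P\label{eq:Y}\\
&\phantom{:}=U^\top F+F^\top U+U^\top HU\succeq-F^\top H^{-1}F,\notag
\end{align}
with equality at $U=-H^{-1}F$. For stabilizing $K'$, let $\cT(X)=\sum_{k\ge0}(M'^\top)^kX(M')^k$. Then
\begin{equation}\label{eq:diff}
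P'-P=\cT(Y),\qquad J(K')-J(K)=\tr(Y\Sigma').
\end{equation}
Letting $U\to0$ shows that $\nabla J(K)=2F\Sigma$. This formula holds at every stabilizing gain.

\textbf{PL condition:}
Take $K'=K^\star\in\cK$ in \eqref{eq:diff}. Since $H\succeq\beta_0I$ and $\Sigma\succeq\sigma_w^2I$,
\[
J(K)-J^\star\le\frac{\Jb}{\beta_0^2}\|F\|_F^2
\le\frac{\Jb}{4\beta_0^2\sigma_w^4}\|\nabla J(K)\|_F^2 .
\]
The last coefficient equals $1/(2\mu)$.

\textbf{Gradient bound:}
Taking $U=-H^{-1}F$ in \eqref{eq:Y} gives $F^\top H^{-1}F\preceq P-Q$, so $F^\top F\preceq\|H\|(P-Q)$. As $\|H\|\le1+\psi^2\Jb/\sigma_w^2$,
\[
\|\nabla J(K)\|_F\le2\|\Sigma\|\sqrt{\|H\|\tr P}\le G .
\]
Since $\beta_0\le1$, we also have $\|H\|\le\psi^2(\zeta^2+1)\le\frac54\psi^2\zeta^2$. Together with $P-Q\preceq\beta_0(\zeta^2-1)I$, this gives $\|F\|^2\le\psi^2(\zeta^4-1)$, so $\|F\|\le\psi\zeta^2$.

\textbf{Smoothness:}
Let $\|U\|\le D$, so that $\|BU\|\le\zeta^{-3}$. We have $M^\top PM\preceq P-Q$, and $\zeta^2-1\le3\zeta^4/16$ for $\zeta\ge2$. Hence
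\[
\|P^{1/2}M\|\le\tfrac{\sqrt3}{4}\sqrt{\beta_0}\,\zeta^2,\qquad
\|P^{1/2}BU\|\le\sqrt{\beta_0}\,\zeta^{-2}.
\]
As $P\succeq\beta_0I$, both $\|M\|$ and $\|M'\|$ are at most $\frac{\sqrt3}{4}\zeta^2+\zeta^{-3}\le\frac{15}{32}\zeta^2$. Expanding $M'=M+BU$ gives
\[
P-M'^\top PM'\succeq\beta_0\big(1-\tfrac{\sqrt3}{2}-\tfrac1{16}\big)I
\succeq\tfrac{\beta_0}{14}I .
\]
Thus $K'$ is stabilizing, and applying $\cT$ gives $\cT(I)\preceq14P/\beta_0$. It follows that $\tr\Sigma'=\tr(\cT(I)\Sigma_w)\le14\Jb/\beta_0$. Because $\cT$ preserves order, $\|\cT(X)\|\le14\zeta^2\|X\|$ for symmetric $X$. By duality, its adjoint $\cT^*$ obeys the same bound in the trace norm.

Now $\|Y\|\le(2\|F\|+\|H\|D)\|U\|\le\frac94\psi\zeta^2\|U\|$, and
\begin{align*}
F'-F&=HU+B^\top\cT(Y)M',\\
\Sigma'-\Sigma&=\cT^*\big(BU\Sigma M'^\top+M\Sigma U^\top B^\top\big).
\end{align*}
The argument of $\cT^*$ is the symmetric matrix $M'\Sigma M'^\top-M\Sigma M^\top$. Therefore
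\begin{align*}
\|F'-F\|&\le\big(\tfrac5{64}+14\cdot\tfrac94\cdot\tfrac{15}{32}\big)\psi^2\zeta^6\|U\|\\
&\le15\psi^2\zeta^6\|U\|,\\
\|\Sigma'-\Sigma\|_*&\le14\psi\zeta^4(\Jb/\beta_0)\|U\| .
\end{align*}
Finally,
\begin{align*}
&\|\nabla J(K')-\nabla J(K)\|_F\\
&\qquad\le2\|F'-F\|\tr\Sigma'+2\|F\|\,\|\Sigma'-\Sigma\|_*\\
&\qquad\le448\,\psi^2\zeta^6(\Jb/\beta_0)\|U\|\le L\|U\|_F,
\end{align*}
since $448\le112\zeta^2$.
\end{proof}

\end{document}
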